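# Fixed Budget Best Arm Identification in Unimodal Bandits on Arbitrary Graphs with Few Phases

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed budget best arm identification when the $K$ arms are the vertices of a connected graph, and every suboptimal arm has a neighbor whose mean is larger by at least a known $\Delta\le 1$. For policies that receive feedback in few phases, we determine the complexity on every graph up to a factor $K^{o(1)}$. It is $H=\mathrm{tw}+\Lambda/\Delta^2$, where $\mathrm{tw}$ is the treewidth and $\Lambda=\max\{D,\max_r s_r/r^2\}$. Here $D$ is the maximum degree, and $s_r$ is the size of the fractional balanced separators needed to block paths of length $r$. For every $\varepsilon>0$, our algorithm *Fixed Budget Cut-and-Climb (FB-CC)* uses $\mathcal O_\varepsilon(1)$ phases and errs with probability at most $3\exp\{-T/(C_\varepsilon K^\varepsilon H)\}$ within budget $T$. Every policy with $K^{o(1)}$ phases needs budget $K^{-o(1)}H$, and for Gaussian rewards we obtain matching bounds $K^{\pm o(1)}\Delta^2/\Lambda$ on the error exponent. On planar graphs, and on all graphs excluding a fixed minor, a variant with $\mathcal O(K^\varepsilon)$ phases has error exponent of order $\Delta^2/D$. This order does not depend on $K$ and is optimal among all policies.

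## 1 Introduction

In a multi-armed bandit, a learner samples from a set of unknown reward distributions, called arms. In fixed budget best arm identification (BAI), it has $T$ samples with which to find the arm of largest mean. Without structure, the minimax error exponent for $K$ arms and gap $\Delta$ is of order $\Delta^2/K$. A basic question about any structure is how much of the factor $K$ it removes.

Ghosh et al. (2024) answered this question for means that are unimodal along a line. If neighboring means differ by at least $\Delta$, their algorithm FB-BAUB has an error exponent of order $\Delta^2$. The algorithm consults its observations only $\mathcal O(\log K)$ times. This suits their application to wireless beam alignment, where devices must stay synchronized while exchanging little information.

Unimodal bandits are, however, defined on general graphs (Yu & Mannor, 2011; Combes & Proutiere, 2014). It is therefore natural to ask which property of the line produces this gain, and how much of the gain survives on a given graph. In asymptotic regret only the neighbors of the best arm matter, which suggests that the answer is the degree. Noiseless search by separators suggests that it is the treewidth. For policies with few phases, neither describes the cost of noise.

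The right quantity compares separators with the signal available at each distance. An improving path of length $r$ gains at least $r\Delta$, and about $1/(r\Delta)^2$ samples of one arm detect such a gain. To intercept the path one has to watch about $s_r$ arms, where $s_r$ is a fractional separation number for paths of length $r$. We prove that the largest ratio $s_r/r^2$, together with the degree, gives the cost of noise on every graph up to a factor $K^{o(1)}$.

Our contributions are the following. In the upper bounds $\Delta$ is known; Remark 1 treats unknown $\Delta$.

- We show that, on every connected graph, the minimax error exponent with $R$ phases is $\mathcal O(R^3\Delta^2/\Lambda)$ (Theorem 1).
- We develop FB-CC, which matches our lower bounds within a factor $\mathcal O_\varepsilon(K^\varepsilon)$ using $\mathcal O_\varepsilon(1)$ phases (Theorem 2). This determines the polynomial order of the required budget, and of the Gaussian error exponent, whenever $R\to\infty$ and $R=K^{o(1)}$ (Corollary 1).
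- With $\mathcal O(K^\varepsilon)$ phases, we obtain the optimal exponent $\Theta(\Delta^2/D)$ on all graphs excluding a fixed minor, although their treewidth can be of order $\sqrt K$ (Theorem 3).
- We evaluate $\Lambda$ on all vertex-transitive graphs up to a factor $K^{o(1)}$ (Proposition 1). On the hypercube, and on some graphs of degree three, unimodality gains only a factor $K^{o(1)}$ for policies with $K^{o(1)}$ phases.

The proofs are collected in Appendix A.

## 2 Related Work

Unstructured fixed budget BAI is studied by Audibert et al. (2010), Karnin et al. (2013) and Carpentier & Locatelli (2016). Identification with few rounds of feedback is studied by Agarwal et al. (2017).

**Cumulative Regret:** Yu & Mannor (2011) consider unimodal bandits on intervals and on graphs. Combes & Proutiere (2014) show that the optimal asymptotic regret on a graph depends only on the neighbors of the best arm.

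**Best Arm Identification:** On the line, Ghosh et al. (2024) treat the fixed budget setting and Poiani et al. (2025) the fixed confidence setting. Balagopalan et al. (2026) convert fixed confidence guarantees, including those for the line, into fixed budget guarantees. Nguyen et al. (2020) analyze noisy hill climbing on graphs under a convexity condition.

**Noiseless Local Search:** Separators find a local optimum with $\mathcal O((\mathrm{tw}+D)\log K)$ exact queries (Llewellyn et al., 1989; Santha & Szegedy, 2004). Search in $R$ rounds is studied on grids by Brânzei & Li (2022). On general graphs, Brânzei et al. (2026) prove an upper bound $\mathcal O(RK^{1/R}(\mathrm{tw}\cdot D)^{1-1/R})$ and a lower bound $\Omega(RK^{1/R}-R)$.

**Lower Bounds:** Hiding the optimum at one end of a random walk goes back to Aldous (1983). Dinh & Russell (2010) and Brânzei et al. (2024) assemble such walks from well-spread paths, and Grohe & Marx (2009) concatenate random flow paths to build brambles. Changing the reference means from batch to batch appears in Komiyama et al. (2022). Our lower bound combines these ideas with control of the length of the walk.

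Our setting is closest to that of Ghosh et al. (2024). The number $s_r$ is a fractional relative of the $r$-linkedness of Bousquet et al. (2025). Our algorithm treats a cut as an increase of lengths, as in Haeupler et al. (2022). It also shares with Bubeck & Mikulincer (2020) the idea of confining an improving path to a shrinking region. The new step is to do this with noisy values and with cuts that are only partly sampled.

## 3 Problem Setup

### 3.1 Notations

The arms are the vertices of a known connected graph $G=(V,E)$ with $K\ge2$ vertices, maximum degree $D$ and treewidth $\mathrm{tw}$. Pulls of arm $v$ give independent $1$-sub-Gaussian rewards with mean $\mu_v$. For $x:V\to[0,\infty)$ and $A\subseteq V$, we write $x(A)=\sum_{v\in A}x(v)$ and $\|x\|=x(V)$. Throughout, $\Delta\in(0,1]$.

**Definition 1.** *(Unimodality): An instance is $\Delta$-unimodal if there is an arm $k^*$ such that every $v\ne k^*$ has a neighbor $u$ with $\mu_u\ge\mu_v+\Delta$.*

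Every arm is then joined to $k^*$ by a path of increasing means, and $\mu_{k^*}$ exceeds every other mean by at least $\Delta$. On the line this is the class of Ghosh et al. (2024).

### 3.2 Learning setup

A policy with $R$ phases chooses a multiset of arms in each phase and then observes their rewards. Its choices may depend on $G,\Delta,T$, on earlier phases and on internal randomness. It makes at most $T\ge1$ pulls in total and outputs an arm $k_T$. Every policy with budget $T$ is a policy with $T$ phases.

**Objective:** The goal is to minimize the largest value of $P(k_T\ne k^*)$ over $\Delta$-unimodal instances. The error exponent is the exponential rate of decay of this worst-case probability as $T\to\infty$.

### 3.3 Graph Dependent Complexity

The *$x$-weight* of a path is the sum of $x$ over its vertices, ends included. Let $\mathrm{Reach}_r(v;x)$ be the set of endpoints of paths from $v$ that have at most $r$ edges and $x$-weight less than $1$.

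**Definition 2.** *A function $x:V\to[0,\infty)$ is an $r$-separator of $U\subseteq V$ if $|\mathrm{Reach}_r(v;x)\cap U|\le\frac23|U|$ for all $v\in V$. For integers $r\ge1$, let*
$$s_r=\max_{U\subseteq V}\ \min\{\|x\|: x\text{ is an $r$-separator of }U\}.$$

The sequence $s_r$ is nondecreasing, lies in $[1,K]$, and equals $s_K$ for $r\ge K$. Our complexity terms are
$$\Lambda=\max\Big\{D,\ \max_{r\ge1}\frac{s_r}{r^2}\Big\},\qquad H=\mathrm{tw}+\frac{\Lambda}{\Delta^2}.\tag{1}$$

The integral counterpart of $s_r$ is the $r$-linkedness $\mathrm{link}_r$ of Bousquet et al. (2025). It is the least $k$ such that every $U\subseteq V$ admits a set $X$ of at most $k$ vertices for which each ball of radius $r$ in $G-X$ contains at most half of $U$.

**Proposition 1.**

*(i) For all $r$, $\ s_r\le\mathrm{link}_r\le \mathrm{tw}+1\le 8s_K\ln(K+1)$.*

*(ii) If $G$ has no complete minor on $t\ge4$ vertices, then $\mathrm{link}_r\le 6t^2r$. Hence $D\le\Lambda\le\max\{D,6t^2\}$.*

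*(iii) Let $\beta(r)$ be the largest size of a ball of radius $r$, and let $\Lambda^\circ=\max_{r\geq 1}\beta(r)/r^3$. Then $\Lambda\le27\Lambda^\circ$. If $G$ is vertex-transitive, then also $\Lambda\ge\Lambda^\circ/(36\cdot16^m)$, where $m=\lceil\sqrt{\log_2K}\rceil$.*

The proof is in Appendix A.1. Degree and diameter do not determine $\Lambda$. A complete binary tree and the cube-connected cycles both have maximum degree three and diameter $\mathcal O(\log K)$. The first has $\Lambda=\mathcal O(1)$, while the second has $\Lambda=K^{1-o(1)}$.

## 4 Lower Bound for Fixed Budget BAI on Graphs

Ghosh et al. (2024) build alternative instances by raising a neighbor of the best arm. On a graph this construction detects only the degree. To detect $s_r$, we raise a whole walk.

By duality, the absence of a small $r$-separator yields random paths of length at most $r$ that visit each vertex with probability at most $1/s_r$. We join such paths into a walk with $R+2$ legs, and let the means increase by $\Delta$ per step along it. One leg is revealed in each phase. A pull then hits an unrevealed leg with probability $\mathcal O(R/s_r)$, and the unrevealed legs change a mean by only $\mathcal O(Rr\Delta)$.

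**Theorem 1.** *Consider any policy with budget $T$ and $R$ phases. Each of the following holds on some $\Delta$-unimodal instance with unit-variance Gaussian rewards.*

*(a) $P(k_T\ne k^*)\ge\frac14\exp\{-4T\Delta^2/D\}$.*

*(b) $P(k_T\ne k^*)\ge\frac14\exp\{-64(R+2)^3\,T\Delta^2/\Lambda\}$.*

*(c) $P(k_T\neq k^*)\ge\frac12$, provided $T\le \mathrm{tw}/\big(64(R+2)\ln(K+1)\big)$.*

*Proof.* See Appendix A.2. □

Part (a) does not involve $R$, so it applies to fully sequential policies. Part (b) is the cost of noise with few phases. Part (c) is a search cost, and its proof does not use the noise.

## 5 FB-CC Algorithm

FB-CC alternates two actions. It *cuts* the current region and estimates a sample of the cut at low precision. It then *climbs* from a good sampled arm until it is higher than the nearby sampled arms. An improving path from the new position carries little of the cut's weight, so the region can be shrunk. The climb is a smaller instance of the same task and is done recursively.

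The cuts come from the following lemma, proved in Appendix A.3.

**Lemma 1.** *Given $U\subseteq V$, an integer $r\ge1$ and $Q\ge1$, one can compute in polynomial time a function $x=\mathrm{CUT}(U,r)$ such that $\|x\|\le60Q^2s_{2r}$ and $|\mathrm{Reach}_r(v;x)\cap U|\le|U|/Q$ for all $v$. There is also a function with the latter property whose support has at most $5Q^2\,\mathrm{link}_{2r}$ vertices.*

**Parameters.** Fix an integer $J\ge2$ and put
$$q=J^2,\quad N=J2^{J+q+1},\quad c=4300N,$$
$$Q=2K^{1/J},\quad M=\lceil3K^{1/q}\rceil,\quad Z=2c^{J+q}M^J.$$
Let $b=1$ and $L=\ln(400NK)$; these two values will change for Theorem 3. Level $j\in\{0,\dots,q\}$ has gain $h_j$, range $r_j$ and precision $\gamma_j$, given by
$$h_j=bM^j,\qquad r_j=Zh_j,\qquad \gamma_j=h_{j-1}/9\ \ (j\ge1),\qquad\gamma_0=b/27.$$
Note that $3\gamma_{j-1}\le\gamma_j$ for $j\ge1$.

We work with the heights $\varphi(v)=2\mu_v/\Delta$. To *estimate a set within $\gamma$* is to spend one phase pulling each of its arms $\lceil8L/(\gamma\Delta)^2\rceil$ times. The resulting empirical heights are denoted $\hat\varphi$, and the *leader* is an arm of the set that maximizes $\hat\varphi$. To *sample* $x$ is to draw $\lceil ZL\|x\|\rceil$ arms independently from $x/\|x\|$, and none if $x=0$.

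**Regions.** A call of the recursion receives an arm $v$, a number $\lambda>0$ and a function $y\ge0$. These define vertex lengths $\ell(z)=\lambda+y(z)$. Let $d(u,z)$ be the least sum of $\ell$ along a path from $u$ to $z$, with the last vertex omitted. This function satisfies the triangle inequality. Put
$$B(t)=\{z:d(v,z)<t\},\qquad B=B(1),\qquad U=\{z:d(v,z)+\ell(z)<1\}.\tag2$$
We call $B$ the *ball* and $U$ the *core* of the call. The index $i$ counts the cuts already made.

**ALGO 1: CLIMB$(v,\lambda,y,i,j)$**

1. If $i=J$, return $\{v\}$.
2. If $j=0$, estimate $v$ and its neighbors within $1/2$. With $z$ the leader, return $\{v,z\}\cap B$.
3. Sample $x=\mathrm{CUT}(U,r_j)$. Let $S$ consist of $v$ and the sampled arms that lie in $B$.
4. Estimate $S$ within $\gamma_j$, and let $z^+$ be the leader. For $t\in[0,1)$, set $F(t)=\max\{\hat\varphi(z):z\in S,\ d(v,z)\le t\}$.
5. Draw $\rho$ uniformly from $[0,1)$, and let $u$ attain the maximum in $F(\rho)$. Set $\rho'=\sup\{t<1:F(t)\le F(\rho)+\gamma_j\}$ and $w=(\rho'-\rho)/2$.
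6. Let $\mathcal C_1=\mathrm{CLIMB}(u,\ \lambda/w+1/r_{j-1},\ y/w,\ i,\ j-1)$.
7. Estimate $\mathcal C_1$ within $\gamma_j$, and let $u'$ be the leader.
8. Let $\mathcal C_2=\mathrm{CLIMB}(u',\ \lambda/w,\ y/w+x,\ i+1,\ j)$.
9. Return $\{v,z^+\}\cup\mathcal C_1\cup\mathcal C_2$.

Since $F$ is a right-continuous step function, $w>0$.

**ALGO 2: One run of Cut-and-Climb**

1. Set $U_0=V$. For $t=0,\dots,J-1$, do steps 2–4.
2. Sample $x=\mathrm{CUT}(U_t,K)$, and add one fixed arm to obtain a set $S$. Estimate $S$ within $h_q/5$, and let $v$ be the leader.
3. Let $\mathcal C^{t}=\mathrm{CLIMB}(v,1/r_q,0,0,q)$. Estimate $\mathcal C^t$ within $h_q/5$, and let $v'$ be the leader.
4. Set $U_{t+1}=U_t\cap\mathrm{Reach}_K(v';x)$.
5. Estimate $\bigcup_t\mathcal C^t$ within $1/2$ and output the leader.

Appendix A.3 gives a deterministic bound $T_0$ on the number of pulls in a run. FB-CC executes $\lfloor T/T_0\rfloor$ independent runs in parallel and outputs their most frequent answer. If $T<T_0$, it outputs any arm.

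### 5.1 Comparison between FB-BAUB and FB-CC

1. *Elimination:* FB-BAUB discards part of an interval after comparing four arms. A cut in a graph can be too large to estimate accurately, so FB-CC estimates it coarsely and climbs above the remaining uncertainty.
2. *Number of samples:* Both algorithms use low precision at large distances. FB-CC also subsamples its cuts, which is why the fractional number $s_r$ appears.
3. *Arms selection policy:* Subsampling leaves a small weight of high arms on each cut, and that weight may be concentrated in a narrow band of heights. The random radius $\rho$ makes it likely that the room $w$ given to a climb is at least proportional to the weight in the band it must cross.
4. *Input parameters:* FB-BAUB does not need $\Delta$, whereas FB-CC does.

## 6 Performance Guarantee of FB-CC

**Theorem 2.** *For every $\varepsilon>0$ there are constants $J,R,C$, depending only on $\varepsilon$, with the following property. On every connected graph and every $\Delta$-unimodal instance, FB-CC uses at most $R$ phases and satisfies*
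$$P(k_T\ne k^*)\le3\exp\Big\{-\frac{T}{CK^\varepsilon H}\Big\}.\tag3$$
*If the rewards are unit-variance Gaussian and $T\ge2RK$, a variant with at most $R$ phases satisfies (3) with $\Lambda/\Delta^2$ in place of $H$.*

*Proof.* See Appendix A.3. □

Theorems 1 and 2 together give the characterization.

**Corollary 1.** *Let $R=R(K)$ satisfy $R\to\infty$ and $R=K^{o(1)}$. For policies with $R$ phases, the following hold uniformly over connected graphs and $\Delta\in(0,1]$.*

*(i) The least budget with worst-case error at most $1/10$ is $K^{\pm o(1)}\big(\mathrm{tw}+\Lambda/\Delta^2\big)$.*

*(ii) For unit-variance Gaussian rewards, the optimal error exponent, defined by either the lower or the upper limit, is $K^{\pm o(1)}\Delta^2/\Lambda$.*

This range of $R$ includes the $\Theta(\log K)$ phases of FB-BAUB and of Sequential Halving. When the linkedness grows strictly more slowly than $r^2$, the factor $K^\varepsilon$ can be removed from the exponent by using more phases.

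**Theorem 3.** *Suppose that $\mathrm{link}_r\le Ar^{2-\theta}$ for all $r\ge1$, where $\theta\in(0,1]$. For every $\varepsilon>0$ there are a constant $C=C(\varepsilon,\theta,A)$ and a deterministic policy with at most $CK^\varepsilon$ phases such that, on every $\Delta$-unimodal instance,*
$$P(k_T\ne k^*)\le\exp\Big\{-\frac{T\Delta^2}{CD}\Big\}\qquad\text{whenever}\qquad T\ge CK^\varepsilon\Big(\mathrm{tw}+\frac D{\Delta^2}\Big).\tag4$$

*Proof.* See Appendix A.4. □

By Proposition 1(ii), the hypothesis holds with $\theta=1$ on planar graphs and on every class that excludes a fixed minor. By Theorem 1(a), the exponent in (4) is optimal up to a constant among all policies.

**Comparison with FB-BAUB:** Theorem 3 extends the $K$-independent exponent from the line to every planar graph of bounded degree. On the line itself, FB-BAUB remains preferable, since it uses fewer phases and does not need $\Delta$. Theorem 1(b) shows that no such extension with $K^{o(1)}$ phases is possible when $\Lambda\ge K^{\Omega(1)}$.

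**Comparison with noiseless search:** Repeating each query of a separator algorithm needs a budget of order $(\mathrm{tw}+D)/\Delta^2$, up to logarithms. On planar graphs of bounded degree this can be $\sqrt K/\Delta^2$. Our budget there is $\mathcal O(K^\varepsilon(\sqrt K+1/\Delta^2))$, so the costs of search and of noise add instead of multiplying.

**Remark 1.** Suppose $\Delta$ is unknown, and let $m=\lceil\log_2(2/\Delta)\rceil$. For $i=1,2,\dots$ in parallel, run FB-CC with gap $2^{1-i}$ and budget $\lfloor T/(4i^2)\rfloor$. In one more phase, pull the $i$th answer and each of its neighbors $n_i=\lfloor T/(4i^2(D+1))\rfloor$ times. Output the first answer that empirically beats its neighbors, or any arm if there is none. Theorem 2 applies to $i=m$, and each check with $i\le m$ is wrong with probability at most $De^{-n_m\Delta^2/4}$. The error is therefore $\mathcal O(Km)\exp\{-T/(C'm^2K^\varepsilon H)\}$, where $C'$ depends only on $\varepsilon$.

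## 7 Conclusion

We determined, up to a factor $K^{o(1)}$, the complexity of unimodal BAI with few phases on an arbitrary graph. The cost of search is the treewidth. The cost of noise is set by the degree and by the growth of short-range separators relative to $r^2$. On graphs excluding a fixed minor, we obtained an exponent of optimal order among all policies.

Two questions remain. Theorem 1(b) weakens as $R$ grows, and we do not determine the trade-off for polynomially many phases on general graphs. We also do not know whether the factor $K^{o(1)}$ can be made polylogarithmic with polylogarithmically many phases.

## A Appendix

### A.1 Proof of Proposition 1

We use three known facts, in which $\mathrm{scol}_r$ denotes the strong $r$-coloring number.

- $\mathrm{link}_\infty\le\mathrm{tw}+1\le2\,\mathrm{link}_\infty$. This is classical; see Bousquet et al. (2025, Theorem 3).
- $\mathrm{link}_r\le\mathrm{scol}_{4r+1}$ (Bousquet et al., 2025, Theorem 4).
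- $\mathrm{scol}_r\le\binom{t-1}2(2r+1)$ for graphs with no complete minor on $t\ge4$ vertices (van den Heuvel et al., 2017).

**Part (i).** The indicator of the set $X$ in the definition of $\mathrm{link}_r$ is an $r$-separator. Hence $s_r\le\mathrm{link}_r\le\mathrm{link}_\infty\le\mathrm{tw}+1$.

For the last inequality we use region growing (Leighton & Rao, 1999). Let $x$ be a $K$-separator of a nonempty set $U$, with $\|x\|\le s_K$. As $G$ is connected, $x\ne0$. Choose a vertex $v$, and let $g(z)$ be the least $x$-weight of a path from $v$ to $z$. For $t\in(0,1)$ put
$$A_t=\{z:g(z)<t\},\qquad X_t=\{z:g(z)-x(z)<t\le g(z)\},\qquad f(t)=\frac{\|x\|}K+\int_0^t|X_\tau|\,d\tau .$$
The set $X_t$ contains all outside neighbors of $A_t$, and $v\in A_t\cup X_t$. Also $f(t)\le\|x\|/K+x(A_t\cup X_t)$. Thus $f$ grows by a factor of at most $K+1$ on $(0,1)$, so some $t$ has $|X_t|\le f(t)\ln(K+1)$.

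Delete $A_t\cup X_t$ and repeat in the remaining graph, at most $K$ times. The union $X$ of the chosen sets $X_t$ has at most $2s_K\ln(K+1)$ vertices. Each component of $G-X$ lies in one of the chosen sets $A_t\subseteq\mathrm{Reach}_K(v;x)$, so it contains at most $\frac23$ of $U$.

If some component contains more than half of $U$, repeat the construction for that part of $U$. Since $(2/3)^2<1/2$, we get $\mathrm{link}_\infty\le4s_K\ln(K+1)$.

**Part (ii).** We have $\mathrm{link}_r\le\binom{t-1}2(8r+3)\le6t^2r$.

**Part (iii).** Fix $r$ and a nonempty $U$. Let $p$ be the least radius of a ball containing more than $\frac23$ of $U$, and let $v$ be its center. If $p>r$, then $x=0$ is an $r$-separator. If $p=0$, then $|U|=1$ and weight $1$ suffices.

Otherwise put $x=1/p$ on the ball of radius $3p$ around $v$. If $\mathrm{dist}(z,v)\le2p$, then $\mathrm{Reach}_r(z;x)$ lies in a ball of radius $p-1$. If $\mathrm{dist}(z,v)>2p$, then $\mathrm{Reach}_r(z;x)$ misses the ball of radius $p$ around $v$. So $x$ is an $r$-separator, and $\|x\|/r^2\le\beta(3p)/p^3\le27\Lambda^\circ$. Together with $D\le\beta(1)$, this gives the upper bound.

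Now let $G$ be vertex-transitive. Join each ordered pair at distance at most $2r$ by a uniformly random shortest path. By symmetry, each vertex lies on at most $(2r+1)\beta(2r)$ of these paths in expectation. A $2r$-separator of a ball of radius $r$ gives weight at least $1$ to at least $\beta(r)^2/3$ of them. Therefore
$$\Lambda\ge\frac{s_{2r}}{4r^2}\ge\frac{\beta(r)^2}{36r^3\beta(2r)}.$$
Let $r^\circ$ attain $\Lambda^\circ$. Since $2^{m^2}\ge K$, some $r=2^kr^\circ$ with $0\le k<m$ has $\beta(2r)\le2^m\beta(r)$. Substituting this $r$ proves the claim. □

### A.2 Proof of Theorem 1

For two laws $P',P$ and an event $\mathcal E$, data processing gives $\mathrm{KL}(P'\|P)\ge P'(\mathcal E)\ln(1/P(\mathcal E))-\ln2$. Consequently,
$$P'(\mathcal E)\ge\tfrac12\quad\Longrightarrow\quad P(\mathcal E)\ge\tfrac14\exp\{-2\,\mathrm{KL}(P'\|P)\}.\tag5$$

**Step 1: The degree.** Let $v$ have degree $D$, and consider the means $-\Delta\,\mathrm{dist}(\cdot,v)$. If the policy errs on this instance with probability at least $1/2$, then (a) holds. Otherwise choose a neighbor $u$ of $v$ that is pulled at most $T/D$ times in expectation, and raise its mean to $\Delta$. The new instance is $\Delta$-unimodal with best arm $u$, and the divergence is at most $2T\Delta^2/D$. Applying (5) to $\{k_T=v\}$ gives (a).

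If $\Lambda\le8D$, then (a) implies (b). For (b) we may therefore fix $r$ with $\Lambda=s_r/r^2$ and $s_r>8$. For (c) we take $r=K$. Write $s=s_r$, and let $U$ attain the maximum in Definition 2.

**Step 2: Well-spread short paths.** A *star* $\Sigma$ consists of a center, a set $W\subseteq U$ with $|W|>\frac23|U|$, and one path with at most $r$ edges from the center to each vertex of $W$. Let $\pi_\Sigma(z)$ be the fraction of these paths that contain $z$.

Let $p$ be a probability vector on $V$, and let $0<k<s$. Since $kp$ is not an $r$-separator of $U$, some star satisfies $\sum_zp(z)\pi_\Sigma(z)<1/k$. There are finitely many stars, so the minimax theorem gives a random star with
$$\mathbb E\,\pi_\Sigma(z)\le1/s\quad\text{for every }z\in V.$$

Take independent copies $\Sigma_0,\dots,\Sigma_{R+3}$, with sets $W_0,\dots,W_{R+3}$. Given these, choose $w_i$ independently and uniformly in $W_i\cap W_{i+1}$ for $0\le i\le R+2$. This intersection contains at least half of each of the two sets. For $1\le i\le R+2$, *leg* $i$ follows the paths of $\Sigma_i$ from $w_{i-1}$ to the center and then to $w_i$.

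Let $\mathcal F_m$ be generated by $\Sigma_0,\dots,\Sigma_{m+1}$ and $w_0,\dots,w_m$, and let $i\ge m+2$. Given $\mathcal F_m$ and all the stars, each half of leg $i$ contains $z$ with probability at most $2\pi_{\Sigma_i}(z)$. Moreover, $\Sigma_i$ is independent of $\mathcal F_m$. Thus
$$P(z\in\text{leg }i\mid\mathcal F_m)\le4/s\qquad(i\ge m+2).\tag6$$

**Step 3: The instances.** Consider the walk formed by legs $1,\dots,t$, started at time $0$. If it visits $z$, let $\mu^t_z$ be $\Delta$ times the time of the last visit. Otherwise let $\mu^t_z=-\Delta\,\mathrm{dist}(z,w_0)$.

This instance is $\Delta$-unimodal with best arm $w_t$. Indeed, any other visited arm is improved by the arm that follows its last visit. An unvisited arm is improved by a neighbor closer to $w_0$.

Put $\mu=\mu^{R+2}$. The vectors $\mu^t$ and $\mu$ differ only on legs $t+1,\dots,R+2$. The whole walk has at most $2r(R+2)$ edges, so they differ there by at most $4r(R+2)\Delta$.

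**Step 4: A change of measure.** We define two joint laws of the construction and the interaction. Under $P$, all rewards have means $\mu$. Under $P'$, the rewards of phase $t$ have means $\mu^t$. Call a pull in phase $t$ *informative* if its arm lies on one of the legs $t+1,\dots,R+2$.

Under $P'$, the pulls of phase $t$ are determined by $\mathcal F_{t-1}$ and by randomness independent of the construction. By (6), the expected number of informative pulls is at most $4(R+1)T/s$. The chain rule gives
$$\mathrm{KL}(P'\|P)\le\frac{4(R+1)T}{s}\cdot\frac{(4r(R+2)\Delta)^2}{2}\le\frac{32(R+2)^3r^2\Delta^2T}{s}.$$
Likewise, $k_T$ is determined under $P'$ by $\mathcal F_R$ and independent randomness. By (6), the error event $\mathcal E=\{k_T\ne w_{R+2}\}$ has $P'(\mathcal E)\ge1-4/s$.

**Step 5: Conclusions.** The probability $P(\mathcal E)$ is an average of error probabilities on $\Delta$-unimodal instances, so (5) proves (b).

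For (c), note that $P$ and $P'$ agree on the event that no pull is informative. Hence
$$P(\mathcal E)\ge1-\frac4s-\frac{4(R+1)T}{s}\ge1-\frac{4(R+2)T}{s_K}.$$
By Proposition 1(i), this is at least $1/2$ under the assumption of (c). □

### A.3 Proof of Theorem 2

*Proof of Lemma 1.* Call a pair in $U\times U$ *close* if it is joined by a path with at most $2r$ edges and $x$-weight less than $2$. Start with $x=0$. Suppose some $W=\mathrm{Reach}_r(v;x)\cap U$ has $|W|>|U|/Q$. Then all pairs in $W\times W$ are close.

For $x'\ge0$, let $\delta(z,z')$ be the least $x'$-weight of a path with at most $2r$ edges from $z$ to $z'$. Minimize $\|x'\|$ subject to the average of $\min\{1,\delta\}$ over $W\times W$ being at least $1/3$. With Bellman–Ford constraints, this is a linear program of polynomial size. Every $2r$-separator of $W$ is feasible, so the optimum satisfies $\|x'\|\le s_{2r}$.

Feasibility implies that $\delta\ge1/6$ on at least a fifth of $W\times W$. Adding $12x'$ to $x$ therefore removes at least $|U|^2/(5Q^2)$ close pairs. The process stops after at most $5Q^2$ additions, which proves the first claim.

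For the second claim, take for $x'$ the indicator of a set $X$ from the definition of $\mathrm{link}_{2r}$, applied to $W$. This function is also feasible. □

We now analyze one run. Each recursion tree is binary and has depth at most $J+q$. A run therefore has at most $N$ calls and $3N$ phases, and each returned set has at most $2N$ arms.

**Step 1: Geometry.** Every call at level $j$ has $\lambda\ge1/r_j$. Let $B_1,U'_1$ and $B_2,U'_2$ be the balls and cores of the calls in lines 6 and 8. Both calls have lengths at least $\ell/w$.

We claim by induction that each call returns a subset of its ball that contains its starting arm. Since $d(v,u)\le\rho$, the triangle inequality gives $B_1\subseteq B(\rho+w)$ and $U'_1\subseteq U$. Since $u'\in B_1$, it then gives $B_2\subseteq B(\rho')\subseteq B$ and $U'_2\subseteq U$. This proves the claim.

A path witnessing $z\in U'_2$ has $x$-weight less than $1$ and fewer than $w/\lambda\le r_j$ vertices. Thus $U'_2\subseteq U\cap\mathrm{Reach}_{r_j}(u';x)$, and Lemma 1 gives
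$$|U'_1|\le|U|,\qquad|U'_2|\le|U|/Q.\tag7$$

**Step 2: Accurate estimates and samples.** Each estimate misses its stated precision with conditional probability at most $2e^{-L}$. Call the sample in line 3 *accurate* if
$$x\Big(\Big\{z\in B(t):\varphi(z)>\max_{S\cap B(t)}\varphi\Big\}\Big)\le\frac1Z\qquad\text{for all }t\in(0,1].\tag8$$
In ALGO 2 we require the same inequality with $V$ in place of $B(t)$.

To bound the probability of failure, order $B(t)$ by decreasing height. Take the shortest prefix of weight greater than $1/Z$, if there is one. The inequality holds if the sample meets this prefix, and the sample misses it with probability at most $e^{-L}$. There are at most $K$ distinct sets $B(t)$. Hence all estimates and samples of a run are accurate except with probability $8NKe^{-L}=1/50$.

**Step 3: The invariant.** Put $\Gamma_{i,j}=c^{\,i+q-j}M^i/Z$, so that $1/Z\le\Gamma_{i,j}\le1/2$. A call is *admissible* for a target $a\le\varphi(k^*)$ if
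$$|U|\le K/Q^i,\qquad a\le\varphi(v)+h_j,\qquad \lambda h_j+y(I)\le\Gamma_{i,j},\tag9$$
where
$$I=\{z\in B:\ \varphi(v)-3\gamma_j\le\varphi(z)<a\}.$$

We prove by induction that an admissible call returns an arm of height at least $a$. The proof assumes that estimates and samples are accurate, and that the radii are *good* in the sense of Step 4.

If $\varphi(v)\ge a$, there is nothing to prove. Otherwise $v\in I$, so $\ell(v)\le\Gamma_{i,j}<1$ and $v\in U$. As $K/Q^J<1$, this forces $i<J$.

If $j=0$, then $v\ne k^*$ has a neighbor higher by at least $2$. The leader has height at least $\varphi(v)+1\ge a$, and it lies in $B$ because $\ell(v)<1$.

Now let $j\ge1$, and write $\gamma=\gamma_j$ and $\Gamma=\Gamma_{i,j}$. We may assume $\varphi(z^+)<a$, since $z^+$ is returned.

**Step 4: The random radius.** The function $F$ takes values in $[\varphi(v)-\gamma,\,a+\gamma)$. This interval has length at most $(9M+2)\gamma$. Cover it by the intervals $[t_m,t_m+\gamma)$, where $t_m=\varphi(v)+(m-1)\gamma$ and $0\le m<10M$. Define
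$$y_m=y\big(\{z\in I:t_m-2\gamma\le\varphi(z)<t_m+9\gamma\}\big),\qquad p_m=\frac1{100N}\Big(\frac1{10M}+\frac{y_m}{11\Gamma}\Big).$$
Each arm contributes to at most $11$ of the numbers $y_m$, and $y(I)\le\Gamma$. Hence $\sum_mp_m\le1/(50N)$.

Call $\rho$ *good* if $2w\ge p_m$ for the index $m$ with $F(\rho)\in[t_m,t_m+\gamma)$. As $F$ is nondecreasing, the radii with a given index $m$ form an interval. For each such radius, $\rho'$ is at least the right endpoint of that interval. So the bad radii with index $m$ have measure at most $p_m$.

The target and the numbers $p_m$ are determined before $\rho$ is drawn. Thus $\rho$ is bad with conditional probability at most $1/(50N)$, and the probability that a run contains a bad radius is at most $1/50$. A good radius satisfies
$$\frac1w\le2000NM,\qquad\frac{y_m}w\le2200N\Gamma.\tag{10}$$

**Step 5: The first recursive call.** Let $f=F(\rho)$. Then $f\ge\varphi(v)-\gamma$ and $\varphi(u)\ge f-\gamma$. Give the call in line 6 the target $a_1=\min\{a,f+8\gamma\}$.

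The first condition in (9) follows from (7). The second holds because $a_1-\varphi(u)\le9\gamma=h_{j-1}$.

For the third, let $I_1$ be the set $I$ of this call. Since $3\gamma_{j-1}\le\gamma$, the heights in $I_1$ lie in $[f-2\gamma,a_1)$. Therefore $I_1\subseteq I$ and $y(I_1)\le y_m$. By (10),
$$\Big(\frac\lambda w+\frac1{r_{j-1}}\Big)h_{j-1}+\frac{y(I_1)}w\le2000N\Gamma+\frac1Z+2200N\Gamma\le c\Gamma=\Gamma_{i,j-1}.$$
The call is admissible, so $\mathcal C_1$ contains an arm of height at least $a_1$. If $a_1=a$, we are done. Otherwise $\varphi(u')\ge f+6\gamma$.

**Step 6: The second recursive call.** Give the call in line 8 the target $a$. The first two conditions in (9) follow from (7) and from $\varphi(u')\ge\varphi(v)$.

Let $I_2$ be the set $I$ of this call. Then $I_2\subseteq I\cap B(\rho')$, and all heights in $I_2$ are at least $f+3\gamma$. By the definition of $\rho'$, all heights in $S\cap B(\rho')$ are at most $f+2\gamma$. So (8) gives $x(I_2)\le1/Z$, and
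$$\frac{\lambda h_j+y(I_2)}w+x(I_2)\le2000NM\Gamma+\frac1Z\le cM\Gamma=\Gamma_{i+1,j}.$$
This call is admissible too, so $\mathcal C_2$ contains an arm of height at least $a$. The induction is complete.

**Step 7: Correctness of a run.** Each call made by ALGO 2 is admissible for $a=\min\{\varphi(k^*),\varphi(v)+h_q\}$. Suppose that $k^*\in U_t$ and $k^*\notin\mathcal C^t$. Then $\mathcal C^t$ contains an arm of height at least $\varphi(v)+h_q$. Each of the two leader selections loses at most $2h_q/5$, so
$$\varphi(v')\ge\max_S\varphi+h_q/5.$$
An increasing path from $v'$ to $k^*$ thus lies strictly above all of $S$. By accuracy of the sample, its $x$-weight is at most $1/Z<1$. Hence $k^*\in U_{t+1}$.

Since $|U_J|\le K/Q^J<1$, some $\mathcal C^t$ must contain $k^*$. All other heights are lower by at least $2$, so the final estimate selects $k^*$. A run therefore errs with probability at most $1/25$.

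**Step 8: The budget.** In this step, constants depend only on $J$. We have $Q,Z=\mathcal O(K^{1/J})$, $M=\mathcal O(K^{1/J^2})$ and $L=\mathcal O(\log K)$.

In line 4, $|S|=\mathcal O(ZLQ^2s_{2r_j})$ and $\gamma_j=r_j/(9MZ)$. The number of pulls is therefore
$$\mathcal O\Big(ZLQ^2s_{2r_j}\Big(1+\frac{LM^2Z^2}{(2r_j\Delta)^2}\Big)\Big)=\mathcal O\big(Q^2Z^3M^2L^2H\big),$$
where we used $s_{2r_j}\le\mathrm{tw}+1$ and $s_{2r_j}/(2r_j)^2\le\Lambda$. The same bound covers step 2 of ALGO 2, because $h_q\ge K$. Every other phase costs $\mathcal O(DL/\Delta^2)$. These bounds hold whether or not the run succeeds, so we can take $T_0=\mathcal O(K^{7/J}H)$.

At least half of $n$ independent runs fail with probability at most $2^n25^{-n/2}=(2/5)^n$. Taking $n=\lfloor T/T_0\rfloor$, $J=\max\{2,\lceil7/\varepsilon\rceil\}$ and $R=3N$ proves (3).

**Step 9: Gaussian rewards.** Let $\tau=\min\{1,1/(\Delta\sqrt K)\}$. From $\lceil\tau^2n\rceil$ pulls of arm $v$ we can generate $n$ independent $\mathcal N(\tau\mu_v,1)$ rewards, as follows. Multiply the sample mean by $\tau$, and add independent Gaussian noise to obtain $Y\sim\mathcal N(\tau\mu_v,1/n)$. Then return $Y+g_k-\bar g$ for $k\le n$, where the $g_k$ are independent standard Gaussians with average $\bar g$.

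Run FB-CC on these simulated rewards, with gap $\tau\Delta$ and budget $T'=\lfloor T/(2\tau^2)\rfloor\ge T/(4\tau^2)$. Doing the simulation once per arm and phase uses at most $\tau^2T'+RK\le T$ real pulls. Since $\mathrm{tw}\le K\le(\tau\Delta)^{-2}$, the simulated problem has complexity at most $2\Lambda/(\tau\Delta)^2$. The last claim of the theorem follows from (3) after enlarging $C$. □

### A.4 Proof of Theorem 3

In this proof, constants depend only on $\varepsilon,\theta,A$. Take $J=\max\{2,\lceil6/(\varepsilon\theta)\rceil\}$ and
$$b=\big\lceil(QZM)^{2/\theta}\big\rceil=\mathcal O\big(K^{5/(J\theta)}\big).$$
We choose $L\ge1$ at the end. A *walk* from $v_0$ consists of $b$ phases. In each, the current arm $v_t$ and its neighbors are pulled
$$n=\big\lceil2592\,(\ln(1+D)+L/b)/\Delta^2\big\rceil$$
times each, and $v_{t+1}$ is their leader.

The policy is a single run of ALGO 2 with four changes.

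1. It uses the cuts of small support from Lemma 1, and takes the whole support in place of a sample.
2. It chooses $\rho$ to maximize $w$.
3. At level $j=0$, it performs a walk from $v$ and returns the visited arms that lie in $B$.
4. In the last step, it estimates $\bigcup_t\mathcal C^t$ within $b/9$ and performs a walk from the leader. It outputs the most frequent arm among $v_0,\dots,v_{b-1}$.

This policy is deterministic and has $\mathcal O(b)$ phases.

**Step 1: Accuracy of a walk.** Let $\xi_t\ge0$ be the largest height among $v_t$ and its neighbors, minus $\varphi(v_{t+1})$. Then
$$\varphi(v_{t+1})\ge\varphi(v_t)+2\cdot\mathbf 1\{v_t\ne k^*\}-\xi_t.\tag{11}$$
Given the past, $P(\xi_t\ge z)\le De^{-n\Delta^2z^2/16}$ for $z>0$. Integrating this bound shows that $\exp\{n\Delta^2\xi_t^2/32\}$ has conditional expectation at most $1+D$. By the Cauchy–Schwarz and Markov inequalities,
$$P\Big(\sum_{t<b}\xi_t\ge\frac b9\Big)\le P\Big(\sum_{t<b}\xi_t^2\ge\frac b{81}\Big)\le(1+D)^be^{-nb\Delta^2/2592}\le e^{-L}.$$
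Except with probability $\mathcal O(Ke^{-L})$, all estimates are accurate and all walks have $\sum_t\xi_t<b/9$. We work on this event.

**Step 2: The invariant.** Add the requirement $y(I)=0$ to (9). It holds for the calls made by ALGO 2, where $y=0$.

Let $j\ge1$. One of the $10M$ intervals of radii in Step 4 of Appendix A.3 has length at least $1/(10M)$. It contains its left endpoint, since $F$ is right-continuous. Thus the chosen radius has $w\ge1/(20M)$. Also $y_m=0$, so (10) holds. The left side of (8) is now zero. Steps 5 and 6 of Appendix A.3 therefore apply, and they preserve the requirement $y(I)=0$.

Let $j=0$ and $\varphi(v)<a$. By (11), the walk stays above $\varphi(v)-b/9=\varphi(v)-3\gamma_0$. It must reach height $a$. Otherwise it would never visit $k^*$, and (11) would give $\varphi(v_b)>\varphi(v)+b\ge a$.

Let $v_t$ be the first arm of the walk with height at least $a$. We show by induction that $v_0,\dots,v_t\in B$. If $k\le t$ and $v_0,\dots,v_{k-1}$ lie in $B$, then they lie in $I$, where $y=0$. Hence $d(v,v_k)\le b\lambda\le\Gamma_{i,0}<1$. So $v_t$ is returned, as required.

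**Step 3: The output.** As in Step 7 of Appendix A.3, $k^*\in\bigcup_t\mathcal C^t$. The last walk therefore starts at height at least $\varphi(k^*)-2b/9$. If $m$ of its steps start outside $k^*$, then (11) gives $2m\le2b/9+b/9$. Thus $m\le b/6$, and the output is $k^*$.

**Step 4: The budget.** The walks cost $\mathcal O\big(D(b\ln(1+D)+L)/\Delta^2\big)$ pulls. The returned sets have $\mathcal O(b)$ arms and are estimated with tolerance at least $b/9$, which costs $\mathcal O(b+L/\Delta^2)$. A cut at level $j$ costs
$$\mathcal O\Big(Q^2\,\mathrm{link}_{2r_j}\Big(1+\frac{LM^2Z^2}{(r_j\Delta)^2}\Big)\Big)=\mathcal O\Big(Q^2\,\mathrm{tw}+\frac{(QZM)^2}{r_j^{\theta}}\cdot\frac L{\Delta^2}\Big)=\mathcal O\Big(Q^2\,\mathrm{tw}+\frac L{\Delta^2}\Big),$$
because $r_j\ge b$. The same bound holds for the cuts in ALGO 2, because $h_q\ge bK$.

Hence, for some constant $C_1\ge1$, the policy errs with probability at most $C_1Ke^{-L}$ and makes at most
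$$C_1K^\varepsilon\Big(\mathrm{tw}+\frac D{\Delta^2}\Big)+\frac{C_1DL}{\Delta^2}$$
pulls. Set $L=T\Delta^2/(2C_1D)$. If $C$ is large enough and $T$ is as in (4), the budget is respected and $L\ge2\ln(C_1K)$. The error is then at most $e^{-L/2}$, which proves (4). □
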